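# Polynomial-time homotopy algorithm for regular analytic optimal control problems with state constraints of any fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear optimal control problems with analytic data, mixed control-state constraints and state constraints of order at most $q$. At most $r$ constraints are nearly active at the same time. Along a homotopy path, we assume linear independence of these constraints, the strengthened Legendre-Clebsch condition and the strong second-order sufficient condition. A given number $M$ bounds the dimensions and the conditioning of the path. Nothing is assumed about the structure of the contact sets. For fixed $q$ and $r$, we give a deterministic algorithm that starts from an approximation of the first point of the path and computes $N$ digits of the last one. Its cost, in bit operations and evaluations of the data, is polynomial in $M$, $N$ and the size of the starting point. The main tool is a bound, polynomial in $M$ and $N$, on the number of arcs needed to describe a trajectory to $N$ digits.

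## 1 Introduction

This paper concerns the cost of solving state-constrained optimal control problems to high accuracy. The usual method is shooting, which requires the sequence of boundary arcs and touch points to be known in advance [3, 5]. Homotopy algorithms that discover this structure were obtained by Bonnans and Hermant [4] for one first-order constraint, and by Hermant [13] for one second-order constraint.

These algorithms process the changes of structure one at a time. The analysis in [13] assumes finitely many junctions, uniform strict complementarity on boundary arcs, sign conditions at nonreducible touch points, and finitely many changes along the path. The step must be smaller than the distance between two changes. In [13, Remark 8.2], the cases of several constraints and of control constraints are left open. An extension to order three or more is judged unlikely there, because touch points may then accumulate (Robbins [18]).

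Other methods do not close this gap. Euler's scheme converges without structural hypotheses for first-order constraints, but at an algebraic rate [11], so that its cost is exponential in the number of digits. The regularization of chattering in [8] yields convergent approximations, with no bound polynomial in the number of digits. Byczkowski and Rao [6] detect the structure numerically. The recent method of Trélat and Mortari [21] converges geometrically once a finite structure and its junction exponents are given.

We show that the structure need not be identified at all. Fix the maximal order $q$ and the maximal number $r$ of constraints that are nearly active at the same time. For analytic data, and under quantitative forms of the classical regularity and second-order assumptions, $N$ digits of the end of a homotopy path can be computed from an approximation of its beginning in polynomial time (Theorem 6.1). The problem is part of the input. The bound is polynomial in $N$, the state and control dimensions, the total number of constraints and the conditioning, as in the theory of Shub and Smale [20] for polynomial systems. The conditioning involves no distance between junctions and no strict complementarity hypothesis. Chattering and infinitely many changes of structure are allowed (Example 7.2). We know of no published bound of this kind.

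The proof has three parts. First, we show that a trajectory consists, up to an error $2^{-N}$, of $(MN)^{c}$ analytic arcs, where $c$ depends only on $q$ and $r$. We extend to all orders the quantity whose sign governs nonreducible touch points in [13, Th. 4.4]. We then combine an energy estimate, in the spirit of Widman [22] and Bernis [1], with a count of complex zeros. Second, we project in polynomial time onto the nonnegative functions of a Sobolev space. The progress argument is related to that of Clarkson [9] for linear programming. Third, we use this projection in a contracting iteration and compress the iterates. Alternating a contraction with coarsening is an idea from adaptive methods for partial differential equations [10, 7], and nearly nonexpansive thresholding appears in [15].

Section 2 contains the assumptions. Sections 3, 4 and 5 treat the structure of stationary points, the projection and the contraction. The algorithm is described and analyzed in section 6, and section 7 discusses its scope.

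## 2 Preliminaries

For $\mu\in[0,1]$, consider the problem
$$(\mathcal P^\mu)\qquad \min\ J(u):=\int_0^1\ell(u,y)\,dt+\phi(y(1))$$
$$\text{subject to}\quad \dot y=f(u,y),\quad y(0)=y_0,\qquad g_i(u,y)\le0\ \text{ on }[0,1],\quad i=1,\dots,n_g,$$
with $u\in L^\infty(0,1;\mathbb R^m)$ and $y(t)\in\mathbb R^n$. All the data may depend on $\mu$, which we usually omit.

Set $g_i^{(0)}=g_i$ and $g_i^{(j+1)}=(g_i^{(j)})_yf$. Each constraint has an *order* $q_i\le q$, such that $g_i^{(j)}$ is independent of $u$ for $j<q_i$. It is a *state constraint* if $q_i\ge1$ and a *mixed constraint* if $q_i=0$. Control constraints are mixed constraints. Along a trajectory we write
$$x_i:=-g_i(u,y),\qquad w_i:=x_i^{(q_i)}=-g_i^{(q_i)}(u,y).$$

**Notation.** The integers $q$ and $r$ are fixed. The letter $c$ denotes positive constants depending only on them. The letter $C$ denotes numbers of the form $M^c$, with $M\ge2$ introduced below, and $O(\cdot)$ hides such a factor. Both may change from line to line. Hilbert norms are denoted by $\|\cdot\|$, and the norm of $L^2(I)$ by $\|\cdot\|_I$.

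We identify $H^k(0,1)$ with the Hilbert space $\mathbb R^k\times L^2$ through $x\mapsto((x^{(j)}(0))_{j<k},x^{(k)})$. If $x$ has $k$ distinct zeros in an interval $I$, Rolle's theorem gives
$$\|x^{(j)}\|_I\le|I|^{k-j}\|x^{(k)}\|_I,\qquad 0\le j\le k.\tag{1}$$

A *cell* is a dyadic subinterval of $[0,1]$. An element of a product of spaces $\mathbb R^k$ and $L^2$ is *explicit* if its numerical components are rational and its functional components are rational polynomials on each cell of a finite partition. Its *size* is the number of bits of this description.

**Optimality conditions.** Let $X:=\prod_iH^{q_i}(0,1)$, let $K\subset X$ be the cone of nonnegative functions, and set $G(u):=(x_i)_i$. The elements of the dual cone $K^*\subset X$ have the form $\langle\lambda,x\rangle=\sum_i\int x_i\,d\nu_i$, with nonnegative measures $\nu_i$. A *stationary point* is a pair $z=(u,\lambda)$ such that
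$$\nabla J(u)=DG(u)^*\lambda,\qquad G(u)\in K,\qquad\lambda\in K^*,\qquad\langle\lambda,G(u)\rangle=0.$$
We denote by $Q(v)=\langle\mathcal Qv,v\rangle$ the Hessian of $J-\langle\lambda,G\rangle$ at $u$, and set $|x|_\nu:=\sum_i\int|x_i|\,d\nu_i$.

**Alternative formulation.** Let $\eta_i$ be the $L^2$ component of $\lambda_i$. If $q_i=0$, it is the density of $\nu_i$. Otherwise, Taylor's formula gives
$$\eta_i(t)=\int_{(t,1]}\frac{(s-t)^{q_i-1}}{(q_i-1)!}\,d\nu_i(s),\qquad \eta_i^{(q_i)}=(-1)^{q_i}\nu_i\ \text{ on }(0,1).$$
With $H:=\ell+pf+\sum_i\eta_ig_i^{(q_i)}$, the equation $\nabla J=DG^*\lambda$ reads
$$-\dot p=H_y,\qquad p(1)=\phi_y(y(1)),\qquad H_u=0.$$

**Assumptions.** A *path* is a family $z^\mu=(u^\mu,\lambda^\mu)$ of stationary points of $(\mathcal P^\mu)$ such that $(\mu,t)\mapsto u^\mu(t)$ is continuous. We suppose that the following holds for all $\mu$, with an integer $M\ge2$.

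- **(A0)** The quantities $n$, $m$, $n_g$, $\|u^\mu\|_\infty$, $\|y^\mu\|_\infty$, $\|\eta_i^\mu\|_\infty$ and $\nu_i^\mu([0,1])$ are at most $M$. So are the norms of the forward transition matrices of the linearized state equation.
- **(A1)** The data are real analytic. They are holomorphic and bounded by $M$ on the complex ball of radius $1/M$ about each point $(u^\mu(t),y^\mu(t),\mu)$.
- **(A2)** The set $\mathcal I(t):=\{i:x_i(t)\le1/M\}$ has at most $r$ elements. The matrix $\Gamma(t)$ with rows $(g_i^{(q_i)})_u$, $i\in\mathcal I(t)$, satisfies $\Gamma\Gamma^\top\succeq1/M$.
- **(A3)** $H_{uu}\succeq1/M$ along the trajectory.
- **(A4)** For each $\xi\in X$ there is $v\in L^2$ with $\|v\|\le M\|\xi\|$ and $(DG(u^\mu)v)_i=\xi_i$ on $\{t:i\in\mathcal I(t)\}$, for all $i$.
- **(A5)** $Q(v)+M\,|DG(u^\mu)v|_\nu^2\ge\|v\|^2/M$ for all $v\in L^2$.

Assumptions (A2)-(A5) are quantitative versions of (19), (20), Lemma 2.5 and (65) of [13], respectively. Remark 7.1 shows that the qualitative conditions provide a finite $M$.

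By (A0)-(A1), the functions $y$, $p$ and $\eta_i$ for $q_i\ge2$ are bounded by $C$ and $C$-Lipschitz. Near a time $t_0$, a multiplier $\eta_i$ with $q_i\le1$ is constant if the constraint is inactive at $t_0$. The others are determined by $H_u=0$ and (A2). Hence $\eta$ may be taken continuous.

By Cauchy's estimates and the implicit function theorem, $H_u=0$ defines a holomorphic function $u=U(y,p,\eta)$ on a ball of radius $1/C$ about $(y,p,\eta)(t_0)$. Put $W_i:=-g_i^{(q_i)}(U,y)$. For $\mathcal B\subset\mathcal I(t_0)$, we have at the real points of this ball
$$\partial W_{\mathcal B}/\partial\eta_{\mathcal B}=\Gamma_{\mathcal B}H_{uu}^{-1}\Gamma_{\mathcal B}^\top\succeq1/C.\tag{2}$$

The next lemma is due to Hager [12] and Bonnans [2]. We recall the argument to keep track of the constant.

**Lemma 2.1.** *Under (A0)-(A3), $u$ and $\eta$ are $C$-Lipschitz in time.*

*Proof.* Let $t_0\in(0,1)$, and let $\mathcal B$ consist of the constraints of order at most one that are active at $t_0$. Denote by brackets the increments between times $s<t$ near $t_0$. By (2), the inequality $[\eta_{\mathcal B}]\cdot[w_{\mathcal B}]\le0$ implies $|[\eta]|\le C(t-s)$. The product $[\eta_i][w_i]$ is nonpositive if $q_i=0$. If $q_i=1$, it vanishes when $x_i(s)=x_i(t)=0$, and also when $x_i$ has no zero in $(s,t)$.

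We argue by induction on the number of first-order constraints having a zero in $(s,t)$. Let $Z\subset[s,t]$ be the set of their common zeros. If $Z$ is nonempty, the estimate holds between $\min Z$ and $\max Z$. Every point of $(s,t)\setminus Z$ has a neighborhood to which the induction hypothesis applies. By continuity, the estimate holds on the remaining intervals with the same constant. Finally, $u=U(y,p,\eta)$. ∎

## 3 Approximate structure of stationary points

A stationary point may have infinitely many arcs. The following theorem shows that few are needed at a given accuracy.

**Theorem 3.1.** *Let a stationary point with continuous control satisfy (A0)-(A3). For every $N\ge1$, there is a piecewise polynomial function with at most $(MN)^c$ pieces, of degree at most $c(N+\log M)$, whose $L^2$ distance to $(u,\eta)$ is at most $2^{-N}$.*

### 3.1 Modes and switching functions

Fix $\varepsilon\in(0,1/4)$ and $I_0=[t_0,t_0+\delta]$, where $\delta=1/C$ is chosen later. By Lemma 2.1, every constraint that vanishes somewhere in $I_0$ belongs to $\mathcal I(t_0)$. Cut $I_0$ at the zeros of those state constraints that have at most $q$ zeros in $I_0$. All intervals below are open subintervals of the resulting pieces.

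For such an interval $I$, define three sets:

- $\mathcal J$ consists of the state constraints having a zero in $I$;
- $\mathcal B$ consists of $\mathcal J$ and the mixed constraints having a zero in $I_0$;
- $\mathcal E$ consists of the mixed constraints vanishing identically on $I_0$.

For $i\in\mathcal B$, the function $w_i$ has a zero in $I_0$, so $w_i=O(\delta)$. For $i\in\mathcal B\setminus(\mathcal J\cup\mathcal E)$, the same is true of $\eta_i$.

Let $\zeta$ collect $y$, $p$ and the derivatives $\eta_i^{(j)}$, $0\le j<q_i$, for the state constraints $i\notin\mathcal J$. These $\eta_i$ are polynomials on $I$, with derivatives bounded by $M$. Thus $\dot\zeta$, $u$ and $w$ are analytic functions of $(\zeta,\eta_{\mathcal B})$ on $I$.

A *mode* is a set $\mathcal A$ with $\mathcal J\cup\mathcal E\subset\mathcal A\subset\mathcal B$. The equations
$$W_i=0\quad(i\in\mathcal A),\qquad\eta_i=0\quad(i\in\mathcal B\setminus\mathcal A)$$
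hold along the trajectory up to $O(\delta)$. By (2), for small $\delta$ they define a holomorphic function $\eta_{\mathcal B}=\eta^{\mathcal A}(\zeta)$ on a ball of radius $1/C$, independent of $\delta$. Substitution gives a vector field $F(\zeta)$, whose Lie derivative is denoted by $D_F$. Set
$$v:=\eta_{\mathcal B}-\eta^{\mathcal A}(\zeta),\qquad\tilde w:=w_{\mathcal B}-W_{\mathcal B}(\zeta,\eta^{\mathcal A}(\zeta)).$$
Then $|v|\le C\delta\le1$, $\tilde w_i=w_i$ for $i\in\mathcal A$, and
$$v\cdot\tilde w\ge|v|^2/C,\qquad|\tilde w|\le C|v|,\qquad\dot\zeta=F(\zeta)+O(|v|).\tag{3}$$

For $i\in\mathcal B\setminus\mathcal E$, define the *switching function*
$$\sigma_i:=(-D_F)^{q_i}\eta_i^{\mathcal A}\quad(i\in\mathcal A),\qquad\sigma_i:=W_i(\cdot,\eta^{\mathcal A}(\cdot))\quad(i\notin\mathcal A).$$
We also write $\sigma_i$ for $\sigma_i(\zeta(t))$. For one second-order constraint and a scalar control, its value at a nonreducible touch point is a negative multiple of the quantity (58) of [13]. For a mixed constraint, $v_i\tilde w_i$ equals $-\sigma_i\tilde w_i$ if $i\in\mathcal A$, and $-\sigma_iv_i$ otherwise. The factor of $-\sigma_i$ is nonnegative in both cases, so
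$$v_i\tilde w_i\le C\max(-\sigma_i,0)\,|v|.\tag{4}$$
For $i\in\mathcal E$, we have $v_i\tilde w_i=0$.

Given $t_1\in I$, there is a mode such that
$$\sigma_i(\zeta(t_1))\ge0\quad\text{for all mixed constraints }i\in\mathcal B\setminus\mathcal E.\tag{5}$$
Indeed, solve the variational inequality for the strongly monotone map $W_{\mathcal B}(\zeta(t_1),\cdot)$ on a ball of radius $1/C$ about $\eta_{\mathcal B}(t_1)$, under the constraints $\eta_i\ge0$ for these indices. Since $w_{\mathcal B}=O(\delta)$, the solution is within $O(\delta)$ of the center. It therefore solves the complementarity problem, and we take for $\mathcal A$ the set of indices with $W_i=0$ at this solution.

### 3.2 An energy estimate

**Lemma 3.2.** *There are numbers $\kappa$ and $1-\theta$ of the form $1/C$ such that the following holds whenever $B\ge1$ and $\delta\le1/(CB)$. Let $(a,b)\subset I$, $\int_a^b|v|^2\le E$ and $\beta:=\sqrt{\delta E}$. Assume that each $i\in\mathcal B\setminus\mathcal E$ satisfies on $(a,b)$ one of the conditions*

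*(i) $\sigma_i\ge-B\beta$;*

*(ii) $q_i\ge1$ and $|v_i-\alpha_i|\le\kappa|v_i|+B\beta$ for some constant $\alpha_i$.*

*Let $a<a'<b'<b$, and suppose that each $x_i$, $i\in\mathcal J$, has at least $q$ zeros in each of $(a,a')$ and $(b',b)$. Then $E':=\int_{a'}^{b'}|v|^2\le\theta E$.*

*Proof.* Take $\chi\in C_c^\infty(a,b)$ with $0\le\chi\le1$, equal to $1$ on $[a',b']$, and with $|\chi^{(j)}|\le c\,l^{-j}$ for $j\le q$ on each of the two end intervals, $l$ being its length. For $i\in\mathcal J$, put $\psi_i=\chi x_i\ge0$. By (1) and (3), the $L^2$ norm of $\psi_i^{(q_i)}$ on each end interval is at most $C$ times that of $v$. Hence $\|\psi_i^{(q_i)}\|\le C\sqrt E$, and
$$\frac{E'}C-C(E-E')\le\sum_{i\in\mathcal J}\int_a^bv_i\psi_i^{(q_i)}+\sum_{i\in\mathcal B\setminus\mathcal J}\int_{a'}^{b'}v_i\tilde w_i.\tag{6}$$
By (4) and (i), the last sum is at most $CB\delta E$.

Let $i\in\mathcal J$ satisfy (i). Complementarity gives $\int\eta_i\psi_i^{(q_i)}=\int\psi_i\,d\nu_i=0$. By (3),
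$$\frac d{dt}(D_F^j\eta_i^{\mathcal A})(\zeta)=(D_F^{j+1}\eta_i^{\mathcal A})(\zeta)+O(|v|),\qquad j<q_i.\tag{7}$$
Integrating by parts $q_i$ times, and using $\|\psi_i^{(j)}\|\le\delta\|\psi_i^{(q_i)}\|$ for $j<q_i$, we obtain
$$\int v_i\psi_i^{(q_i)}=-\int\sigma_i\psi_i+O(\delta E)\le CB\delta E.$$
If $i$ satisfies (ii), then
$$\int v_i\psi_i^{(q_i)}=\int(v_i-\alpha_i)\psi_i^{(q_i)}\le C(\kappa+B\delta)E.$$
For small $\kappa$ and $B\delta$, the right-hand side of (6) is thus at most $E/(2C)$, with the constant $C$ of (6). This gives $E'\le(1-\frac1{2C^2+2})E$. ∎

### 3.3 Proof of Theorem 3.1

For $i\in\mathcal J$, set $v_{i,j}:=\eta_i^{(j)}-(D_F^j\eta_i^{\mathcal A})(\zeta)$. By (7), in the sense of measures,
$$\dot v_{i,j}=v_{i,j+1}+O(|v|)\quad(j<q_i),\qquad v_{i,0}=v_i,\qquad v_{i,q_i}=(-1)^{q_i}(\nu_i-\sigma_i\,dt).\tag{8}$$
Call $v_i$ *flat* on an interval if $|v_i-\alpha|\le\kappa|v_i|$ there for some constant $\alpha$. For a given mode, the *rank* of $i\in\mathcal B\setminus\mathcal E$ on $I$ is given by the first rule that applies:

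- it is $q+1$ if $\sigma_i$ has a zero in $I$;
- it is $0$ if $\sigma_i>0$, if $q_i=0$, or if $v_i$ is flat on $I$;
- it is the least $j\ge1$ such that $v_{i,j}$ does not change sign on $I$.

In the last case $\sigma_i<0$, so the rank is at most $q_i$ by (8). The *height* of $I$ is the pair formed by $|\mathcal J|$ and the sum of all ranks over all modes. Heights are ordered lexicographically. They take at most $c$ values and do not increase on passing to a subinterval.

Fix a mode of $I$ satisfying (5). A subinterval $I'$ is *terminal* if $\|v\|_{I'}\le\varepsilon$, and *live* if it has the same height as $I$.

**Claim.** *Up to endpoints, $I$ is the union of at most $(M\log(1/\varepsilon))^c$ intervals that are terminal or have smaller height.*

*Step 1: holomorphic models of the switching functions.* Let $\mathcal S$ be the set of indices of rank $q+1$, and let $\Phi$ be the flow of $F$. Let $\mathbb D$ be the complex disc of center $t_0$ and radius $R=1/C$, with $\delta\le R/2$. For $i\in\mathcal S$ and $t\in I$, define on $\overline{\mathbb D}$
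$$S_{i,t}(s):=\sigma_i\big(\Phi_{s-t}(\zeta(t))\big)+A\Big(\frac{s-t_0}R\Big)^d.$$
Here $A=C$ exceeds the modulus of the first term by at least $2$, and $d\le c\log(M/\varepsilon)$ is such that $A2^{-d}\le\sqrt\delta\,\varepsilon$. Thus $|S_{i,t}|\ge2$ on $\partial\mathbb D$. By Rouché's theorem, $S_{i,t}$ has exactly $d$ zeros in $\mathbb D$, counted with multiplicity.

By (3), $\partial_tS_{i,t}=O(|v(t)|)$ uniformly on $\overline{\mathbb D}$. Hence there is $C_0=C$ such that, if $t,t'\in I'$ and $\beta\ge\max(\int_{I'}|v|,\sqrt\delta\,\varepsilon)$,
$$\sup_{\mathbb D}|S_{i,t}-S_{i,t'}|\le C_0\beta,\qquad|\sigma_i(\zeta(t))-S_{i,t'}(t)|\le C_0\beta.\tag{9}$$

Let $\Omega$ be a connected component of $\{|S_{i,t}|<\alpha\}$, with $\alpha\le1$. It is relatively compact in $\mathbb D$, so it contains a zero by the minimum principle. Moreover, $\Omega\cap\mathbb R$ is an interval. To see this, join two real points of $\Omega$ by a path in $\Omega$. With its mirror image, the path forms a closed curve on which $|S_{i,t}|<\alpha$. Every real point between the two either lies on this curve or has odd winding number, and the maximum principle applies.

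*Step 2: subdivision.* Put $\beta_k:=\sqrt{\delta\theta^k}$ and $B_0:=2C_0/(1-\sqrt\theta)$. We take $\delta$ so small that $B_0\beta_0\le1$. We construct generations of disjoint live intervals, with $\|v\|_{I'}^2\le\theta^k$ in generation $k$. Generation $0$ is $\{I\}$. We stop when $\theta^k\le\varepsilon^2$, since the intervals are then terminal.

Otherwise, let $I'$ belong to generation $k$ and have midpoint $t'$. We perform three operations, setting aside each piece of smaller height as soon as it appears.

(a) For each $i\in\mathcal S$, cut $I'$ at the endpoints of the real traces of the components of $\{|S_{i,t'}|<B_0\beta_k\}$. There are at most $2d$ cuts for each $i$. On a piece outside this set, $\sigma_i$ has no zero by (9), so the height drops. Each remaining piece lies in one component $\Omega_i$ for every $i\in\mathcal S$. We call $(\Omega_i)_{i\in\mathcal S}$ its *label*. By Step 1, distinct pieces of $I'$ have distinct labels. On each of them, $|\sigma_i|\le2B_0\beta_k$ for $i\in\mathcal S$.

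(b) On each remaining piece, treat in turn the indices $i$ of rank $j\in\{1,\dots,q\}$. By (8), there is a monotone function $\varphi$ with $|v_{i,j-1}-\varphi|\le C_1\beta_k$, where $C_1=C$.

Suppose that $j\ge2$. On either side of the interval $\{|\varphi|\le C_1\beta_k\}$, the function $v_{i,j-1}$ has a constant sign, so the rank drops. If this middle interval is live, each of the continuous functions $v_{i,1},\dots,v_{i,j-2}$ vanishes in it. Successive integrations of (8) then show that the oscillation of $v_i$ on it is $O(\beta_k)$.

Suppose that $j=1$. On the interval $\{|\varphi|\le8C_1\beta_k/\kappa\}$, we have $v_i=O(\beta_k)$. Cut its complement into $O(\log(1/\beta_k))$ intervals on which $\varphi$ varies by a factor at most $1+\kappa/4$. On these, $v_i$ is flat and the rank drops.

Thus at most one live subinterval $(a,b)$ of the piece remains. On it, the indices of positive rank satisfy (i) or (ii) of Lemma 3.2, with $E=\theta^k$ and a number $B=C$ independent of $\delta$. So do the indices of rank zero, by the definition of the rank and (5). We now fix $\delta=1/C$ so small that the lemma applies.

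(c) Let $a''$ be the supremum of the $t\in(a,b]$ such that some $x_i$, $i\in\mathcal J$, has fewer than $q$ zeros in $(a,t)$. Take $a''=a$ if there is no such $t$. Cutting at the zeros of a suitable $x_i$ divides $(a,a'')$ into at most $q$ intervals of smaller height. Put $a':=a''+\varepsilon^2$. The part of $(a'',a')$ inside $(a,b)$ is terminal, since $|v|\le1$. Define $b'$ symmetrically. If $a'<b'$, Lemma 3.2 gives $\int_{a'}^{b'}|v|^2\le\theta^{k+1}$. If $(a',b')$ is also live, it enters generation $k+1$.

*Step 3: the generations stay small.* Give a piece with label $(\Omega_i)$ the *weight* $\prod_{i\in\mathcal S}n_i\ge1$, where $n_i$ is the number of zeros of $S_{i,t'}$ in $\Omega_i$. In generation $0$, the weights add up to at most $d^r$.

A piece produces at most one interval $I''$ of the next generation. Let $t''$ be its midpoint. By (9) and the inequality $B_0\sqrt\theta+C_0<B_0$, every component of $\{|S_{i,t''}|<B_0\beta_{k+1}\}$ that meets $I''$ is contained in $\Omega_i$. On $\partial\Omega_i$ we have
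$$|S_{i,t''}-S_{i,t'}|\le C_0\beta_k<|S_{i,t'}|.$$
By Rouché's theorem, $S_{i,t''}$ has $n_i$ zeros in $\Omega_i$. The pieces of $I''$ have distinct labels, so their weights add up to at most $\prod_in_i$.

Every generation therefore has at most $d^r$ labelled pieces. There are $O(\log(1/\varepsilon))$ generations, and the Claim follows.

*Step 4: conclusion.* Apply the Claim recursively, on each of $O(1)$ intervals $I_0$ covering $[0,1]$. As there are at most $c$ heights, we obtain a partition into at most $(M\log(1/\varepsilon))^c$ intervals, each terminal for some mode.

On such an interval, (3) shows that $\zeta$ is within $O(\varepsilon)$ of an integral curve of $F$. Thus $(u,\eta)$ is within $O(\varepsilon)$, in $L^2$, of a function that is holomorphic and bounded by $C$ on $\mathbb D$. Its Taylor polynomial of degree $c\log(M/\varepsilon)$ has error at most $\varepsilon$ on $I_0$. The choice $\varepsilon=4^{-N}/C$ completes the proof. ∎

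## 4 Projection onto the constraint cone

**Theorem 4.1.** *Given an explicit $\xi\in X$ and $N\ge1$, one can compute an explicit element within $2^{-N}$ of the projection $P_K\xi$, in time polynomial in $N$ and the size of $\xi$.*

We use two classical facts. The real roots of a rational polynomial can be isolated and approximated in polynomial time. A convex quadratic program with rational data can be solved exactly in polynomial time [17].

The components are projected separately. For order zero, the projection is the positive part, and the first fact suffices. We may therefore take $X=H^q(0,1)$ with $q\ge1$.

### 4.1 A discrete problem

Let $h:=(-1)^{q+1}\xi^{(2q)}$ on each piece of $\xi$. By homogeneity, we may assume that $\|\xi\|\le1$ and $|h|\le1$. The projection $x^*$ satisfies $\langle x^*-\xi,\psi\rangle=\int\psi\,d\nu^*$ for all $\psi\in X$, where $\nu^*\ge0$ is carried by the zeros of $x^*$.

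We need a quadrature rule. There are $\kappa_0\in(0,1)$ and a power of two $n_0$, depending only on $q$, with the following property. If $0<\max h\le(1+\kappa_0)\min h$ on a cell $\Delta$, then $h\,dt$ has the same moments of order less than $2q$ on $\Delta$ as a positive measure $\omega_\Delta$ carried by the midpoints $t_j$ of $n_0$ equal subintervals. Indeed, rescale to $\Delta=[0,1]$ and $\min h=1$, and look for weights $P(t_j)/n_0$ with $\deg P<2q$. The moment equations are linear in $P$, and their solution tends to $1$ as $n_0\to\infty$ and $\kappa_0\to0$.

Let $L$ be a large integer, at least the depth of the cells of $\xi$. Cells of length $2^{-L}$ are *minimal*. Starting from the cells of $\xi$, repeatedly bisect every nonminimal cell $\Delta$ on which the inequality $2|\Delta||\dot h|\le\kappa_0|h|$ fails somewhere. If $D$ bounds the degree of $h$, such a cell is within $2D|\Delta|/\kappa_0$ of a complex root of $h$. So each piece of $\xi$ contains at most $cD^2$ such cells at each depth.

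We obtain a polynomial number $n_b$ of *base cells*. A base cell satisfying the inequality is *positive* if $h>0$ or $h\equiv0$, and *negative* if $h<0$. The other base cells are minimal.

For a cell $\Delta$ inside a positive base cell, use the rule above, with $\omega_\Delta=0$ if $h\equiv0$. For the other cells, set $\omega_\Delta=h\,dt$. By the moment conditions, integrating $2q$ times yields an explicit $b_\Delta\in H^q_0(\Delta)$, extended by zero, such that
$$\langle b_\Delta,\psi\rangle=\int_\Delta\psi\,(h\,dt-d\omega_\Delta)\quad(\psi\in X),\qquad\|b_\Delta\|\le c|\Delta|^{q+1/2}\max_\Delta|h|.\tag{10}$$

Consider a partition into cells of length at least $2^{-L}$ that refines the base cells. Its *discrete solution* $x$ is the projection of $\xi+\sum b_\Delta$ onto the functions that are nonnegative at all cell endpoints and quadrature nodes. Thus
$$\Big\langle x-\xi-\sum b_\Delta,\psi\Big\rangle=\int\psi\,d\nu,$$
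where $\nu\ge0$ is carried by those of these points at which $x=0$. Point evaluations have explicit Riesz representatives, so the masses of $\nu$ solve a rational convex quadratic program. Hence $x$ is explicit and computable in polynomial time.

The norms of $x,x^*$ and the masses of $\nu,\nu^*$ are at most $c$, as is seen by testing with $\psi=1$ for the latter. Put $\omega=\sum\omega_\Delta$. For $\psi$ in $H^q_0$ of a base cell,
$$\int x^{(q)}\psi^{(q)}=\int\psi\,d(\nu-\omega).\tag{11}$$
The triple $(x^*,\nu^*,h\,dt)$ satisfies the same identity.

Set $\varepsilon:=2^{-(4q+2)L}$. A cell $\Delta$ is *free* for $x$ if $x>|b_\Delta|$ on its closure. It is *null* if it lies in a positive base cell and $\|x^{(j)}\|_\Delta\le\varepsilon$ for all $j\le q$. It is *resolved* if it is free or null. We use the same terms for $x^*$.

**Lemma 4.2.** *For every partition, each base cell contains at most $cL$ cells that are unresolved for $x$. The same holds for $x^*$.*

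*Proof.* The proof is the same for both functions. In a negative base cell, $b_\Delta=0$, so a nonfree cell contains a zero of $x$. By (11), $(-1)^qx^{(2q-2)}$ is strictly convex there. Thus $x$ has at most $2q$ interior zeros.

Now consider a positive base cell. We claim that on each nonfree cell $\Delta$, some function $x-\alpha_\Delta b_\Delta$ has a zero, with
$$\|\alpha_\Delta b_\Delta\|\le c\|x^{(q)}\|_\Delta.$$
If $x$ has a zero, take $\alpha_\Delta=0$. Otherwise $x>0$ and $\nu=0$ on $\Delta=[a,b]$, and some $|\alpha_\Delta|\le1$ produces a zero. Testing (11) with $(t-a)^q(b-t)^q$ on $\Delta$ gives $|\Delta|^{q+1/2}\max_\Delta h\le c\|x^{(q)}\|_\Delta$. The claim follows from (10).

Call *block* an interval $I$ made of cells, at least $2q$ of which are not free. Applying (1) to $x-\sum\alpha_\Delta b_\Delta$ and to $\sum\alpha_\Delta b_\Delta$, we obtain
$$\|x^{(j)}\|_I\le c|I|^{q-j}\|x^{(q)}\|_I.\tag{12}$$

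For a cutoff $\chi\ge0$ supported in the base cell, (11) gives
$$\int x^{(q)}(\chi x)^{(q)}=-\int\chi x\,d\omega\le0.$$
Remove a block from each end of an interval, and choose $\chi$ as in Lemma 3.2. By (12), the integral of $|x^{(q)}|^2$ over the middle is at most $c$ times its integral over the two blocks. The removal thus multiplies the integral by at most $c/(c+1)$.

Repeat this with blocks containing exactly $2q$ nonfree cells. After at most $cL$ removals, either fewer than $4q$ nonfree cells remain, or (12) shows that all remaining cells are null. ∎

**Lemma 4.3.** *Suppose that every nonminimal cell is resolved for $x$ or for $x^*$. Then there are $\alpha_\Delta\in\{0,1\}$ such that $e:=x-\sum\alpha_\Delta b_\Delta-x^*$ satisfies $\|e\|^2\le c\,2^{-L/2}$.*

*Proof.* Take $\alpha_\Delta=1$ if $\Delta$ is minimal or free for one of the two functions, and $\alpha_\Delta=0$ otherwise. Then
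$$\|e\|^2=\int e\,d(\nu-\nu^*)+\sum_{\alpha_\Delta=0}\int_\Delta e\,(h\,dt-d\omega).$$
At cell endpoints, $e=x-x^*$ and both functions are nonnegative. By complementarity, these points contribute a nonpositive amount. The integrals below are over open cells.

If $\alpha_\Delta=1$, the contribution of $\Delta$ is
$$-\int(x^*+b_\Delta)\,d\nu-\int(x-b_\Delta)\,d\nu^*.$$
On a free cell, one of the measures vanishes and the integrand against the other is positive. On a minimal cell, both integrands are at least $-c\,2^{-L/2}$, by (10) and the $\frac12$-Hölder continuity of $x$. These cells contribute at most $c\,2^{-L/2}$ in total.

If $\alpha_\Delta=0$, name the two triples $(x_j,\nu_j,\omega_j)$, $j=1,2$, so that $\Delta$ is null for $x_1$. The contribution is
$$\int(x_1-x_2)\,d(\nu_1-\omega_1)+\int(x_2-x_1)\,d(\nu_2-\omega_2).$$
The terms with integrand $x_1$ are at most $c\,2^{L/2}\varepsilon$, and $\int x_2\,d(\nu_2-\omega_2)\le0$. It remains to bound $-\int x_2\,d(\nu_1-\omega_1)$.

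Let $\chi$ be a cutoff in $\Delta$, equal to $1$ at distance more than $l:=2^{-4L}$ from the endpoints. By (11), the part $\chi x_2$ contributes at most $c\,\varepsilon l^{-q}$. Where $\chi\ne1$, we have $x_2\ge-c\sqrt l$, and $\omega_1$ has mass at most $2l$, since no quadrature node lies there. So $\Delta$ contributes at most $c\,2^{-2L}$. There are at most $2^L$ cells, and the result follows. ∎

### 4.2 Proof of Theorem 4.1

Start from the base cells. In each *round*, compute the discrete solution $x$ and bisect the nonminimal cells that are unresolved for it. By Lemma 4.2, a round adds at most $cLn_b$ cells.

Whether a cell is resolved for $x^*$ does not depend on the partition. Applying Lemma 4.2 at each depth shows that at most $n_*:=cL^2n_b$ subcells of base cells, of depth at most $L$, are unresolved for $x^*$. A round in which the hypothesis of Lemma 4.3 fails bisects one of them. The hypothesis therefore holds in at least one of the first $n_*+1$ rounds. We run all these rounds.

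Let $\varepsilon_1=c\,2^{-L/4}$ be a rational bound for both $\|e\|$ and $\|e\|_\infty$ in Lemma 4.3. In each round and on each cell, choose $\alpha_\Delta\in\{0,1\}$ to minimize $\|(x-\alpha_\Delta b_\Delta-\xi)^{(q)}\|_\Delta$, subject to $x-\alpha_\Delta b_\Delta+\varepsilon_1\ge0$ on $\Delta$. If this is possible on all cells, record the candidate $x-\sum\alpha_\Delta b_\Delta+\varepsilon_1\in K$.

Return the candidate $\tilde x$ closest to $\xi$. By Lemma 4.3, it exists and satisfies $\|\tilde x-\xi\|\le\|x^*-\xi\|+2\varepsilon_1$. Since $\tilde x\in K$,
$$\|\tilde x-x^*\|^2\le\|\tilde x-\xi\|^2-\|x^*-\xi\|^2\le c\,\varepsilon_1.$$
It suffices to take $L$ polynomial in $N$ and the size of $\xi$. ∎

## 5 Stability analysis

For parameters $a,b,\tau>0$, define $T_\mu(u,\lambda):=(u^+,\lambda^+)$ by
$$\begin{aligned}\hat x&=P_K(G(u)-\lambda/a),& s&=\hat x-G(u),\\ \hat\lambda&=\lambda+as,& R&=\nabla J(u)-DG(u)^*\hat\lambda,\\ u^+&=u-\tau R,&\lambda^+&=\lambda+\tau\big(s+b\,DG(u)R\big).\end{aligned}\tag{13}$$
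This is a primal-dual gradient step for the augmented Lagrangian [19], with a least-squares correction of the multiplier. Stationary points are fixed points.

**Theorem 5.1.** *Under (A0)-(A5), there are numbers $a$, $1/b$, $1/\tau$, $1/\rho$ and $1/\gamma$ of the form $M^c$ such that, if $z=(u,\lambda)$ satisfies*
$$\|z-z^\mu\|\le\rho,\qquad\|u-u^\mu\|_\infty\le\rho,\qquad\lambda_i\le M\ \text{ for }q_i=0,\tag{14}$$
*then $\|T_\mu z-z^\mu\|\le(1-\gamma)\|z-z^\mu\|$.*

*Proof.* Write $A=DG(u^\mu)$, $\bar x=G(u^\mu)$, $d=u-u^\mu$, $e=\lambda-\lambda^\mu$, $\hat e=\hat\lambda-\lambda^\mu$ and $E=\|z-z^\mu\|$. Apply the variation of constants formula to the state and costate equations, using the bound on transition matrices in (A0). Taylor's formula and (A1) then give $\|A\|,\|\mathcal Q\|\le C$ and, for $\rho\le1/C$,
$$\|DG(u)-A\|\le C\rho,\qquad\|\nabla J(u)-DG(u)^*\lambda^\mu-\mathcal Qd\|\le C\rho\|d\|.$$
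For $a\ge1$, the nonexpansiveness of $P_K$ gives $\|\hat x-\bar x\|,\|s\|\le CE$. Consequently
$$R=\mathcal Qd-A^*\hat e+O(a\rho E),\qquad\hat x-\bar x=Ad+s+O(\rho E).\tag{15}$$

Moreau's decomposition gives $\hat\lambda\in K^*$ and $\langle\hat\lambda,\hat x\rangle=0$. Put $\pi:=\langle\lambda^\mu,\hat x\rangle=|\hat x-\bar x|_\nu$. Then
$$\langle\hat e,\hat x-\bar x\rangle=-\langle\hat\lambda,\bar x\rangle-\pi\le-\pi,\qquad0\le\pi\le CE.$$
By (15) and (A5), up to an error $O(a\rho E^2)$,
$$\langle R,d\rangle-\langle s,e\rangle\ge Q(d)+\pi+a\|s\|^2\ge\frac{\|d\|^2}M+\pi-2M\pi^2+(a-C)\|s\|^2.$$
Fix $a\ge\max(C+1,2M^2)$, and absorb it into the constants. For $\rho$ so small that $2M\pi\le1$, we obtain
$$\langle R,d\rangle-\langle s,e\rangle\ge(\|d\|^2+\|s\|^2)/M-C\rho E^2.\tag{16}$$

Next, for small $\rho$, the measure represented by $\hat\lambda_i$ is carried by $\{\bar x_i\le1/M\}$. For a state constraint, this follows from $\|\hat x_i-\bar x_i\|_\infty\le C\rho$. For a mixed constraint, it follows from (14), $a\ge2M^2$ and $\hat\lambda_i=\max(\lambda_i-aG_i(u),0)$. Applying (A4) with $\xi=\hat e$ gives $\|\hat e\|^2=\langle\hat e,Av\rangle$, hence $\|\hat e\|\le M\|A^*\hat e\|$.

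Since $e=\hat e-as$, (15) and Young's inequality yield
$$-\langle DG(u)R,e\rangle\ge\frac{\|e\|^2}{4M^2}-C(\|d\|^2+\|s\|^2)-C\rho E^2.\tag{17}$$
Add $b$ times (17) to (16). Choosing first $b$ and then $\rho$ small, we get
$$\langle z-T_\mu z,z-z^\mu\rangle\ge\tau E^2/C.$$
Also $\|T_\mu z-z\|\le C\tau E$. Thus $\|T_\mu z-z^\mu\|^2\le(1-2\tau/C+C^2\tau^2)E^2$, and we take $\tau=C^{-3}$. ∎

The following consequence is due to Hermant [14] in the case of one second-order constraint.

**Corollary 5.2.** *Under (A0)-(A5), $\|z^\mu-z^{\mu'}\|\le C|\mu-\mu'|$.*

*Proof.* Let $\mu'\to\mu$. The controls converge uniformly, so both multipliers are eventually carried by the sets appearing in (A4) at $\mu$. As above, $\|\lambda^{\mu'}-\lambda^\mu\|\le M\|A^*(\lambda^{\mu'}-\lambda^\mu)\|$, which tends to zero by stationarity. Hence $z^{\mu'}$ eventually satisfies (14). Since it is fixed by $T_{\mu'}$,
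$$\gamma\|z^{\mu'}-z^\mu\|\le\|T_{\mu'}z^{\mu'}-T_\mu z^{\mu'}\|\le C|\mu-\mu'|.$$
This holds near every $\mu$ with the same constant, and therefore on $[0,1]$. ∎

## 6 Application to homotopy methods

The data are given by a routine that evaluates them at a rational point to a requested number of digits. We count bit operations, including those used to write the arguments and read the values. For rational polynomials given by their monomials, with exponents in unary, the evaluations themselves take polynomial time. The main result of the paper is the following.

**Theorem 6.1.** *For each $q$ and $r$, there are a constant $c$ and a deterministic algorithm with the following property. Let $(z^\mu)$ be a path satisfying (A0)-(A5). The algorithm receives the data and their orders, the integers $M$ and $N$, and an explicit $z_0$ with $\|z_0-z^0\|\le M^{-c}$. It returns an explicit $z$ with*
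$$\|z-z^1\|\le2^{-N},$$
*using at most $(M+N+\operatorname{size}z_0)^c$ bit operations and evaluations of the data.*

If the constraints are inactive at $\mu=0$, as in [13], then $\lambda^0=0$ and only a rough solution of an unconstrained problem is needed.

### 6.1 Evaluation and compression

**Lemma 6.2.** *If $\mu$ is rational and $z$ is explicit and satisfies (14), then an explicit element within $2^{-N}$ of $T_\mu z$ can be computed at a cost polynomial in $M$, $N$ and the sizes of $z$ and $\mu$.*

*Proof.* Formula (13) consists of one projection, covered by Theorem 4.1, and of the solution of the state equation, a costate equation and a linearized state equation. Each operation amplifies earlier errors by at most $C$. The derivatives of the data that occur have bounded order. By (A1), finite differences give them to any accuracy at polynomial cost.

Consider one of these differential equations. Let $D\ge1$ bound the degrees of its explicit inputs, and divide each cell of their common partition into at least $CD^2$ equal cells. By Markov's inequality, $u$ varies by at most $1/C$ on the complex disc centered at a new cell, with radius four times its length. The other inputs enter linearly, and their moduli on this disc have polynomially many digits.

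On such a disc, the Picard iterates are holomorphic and converge geometrically. We compute polynomially many of them on the real cell, replacing each integrand by its Chebyshev interpolant. The interpolation error decreases geometrically with the number of nodes. Earlier errors are amplified, per iteration, by at most $C$ times the logarithm of this number. There are polynomially many cells and iterations, so polynomially many nodes and digits suffice. The outputs are interpolated in the same way. ∎

Repeated use of this lemma could increase the size exponentially. The next lemma prevents this. Put $\vartheta:=\gamma/12$.

**Lemma 6.3.** *There is $\varepsilon_0=1/C$ with the following property. Given a rational $\varepsilon\le\varepsilon_0$ and an explicit $z$ with $\|z-z^\mu\|\le\varepsilon$, one can compute an explicit $\tilde z$, of size at most $(M\log(1/\varepsilon))^c$, that satisfies (14) and*
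$$\|\tilde z-z^\mu\|\le(1+5\vartheta)\varepsilon.$$
*The cost is polynomial in $M$ and the sizes of $z$ and $\varepsilon$.*

*Proof.* The numerical components are simply rounded, so we consider the functional ones. By Theorem 3.1, $z^\mu$ is within $\vartheta\varepsilon$ of a piecewise polynomial $z^\sharp$ with at most $s$ pieces of degree at most $D$. The bounds $s$ and $D$ are known, although $z^\sharp$ is not. By Lemma 2.1, we can choose $L\le c\log(M/\varepsilon)$ such that $z^\mu$ varies by at most $\vartheta\varepsilon$ on cells of length $2^{-L}$.

Let $\Pi_\Delta$ be the $L^2(\Delta)$ projection onto polynomials of degree at most $D$. Starting from $[0,1]$, bisect a cell as long as
$$|\Delta|>2^{-L}\quad\text{and}\quad\|z-\Pi_\Delta z\|_\Delta^2>\vartheta^2\varepsilon^2/s.$$
At a given depth, at most $s$ cells have a breakpoint of $z^\sharp$ in their interior. On the others, $\|z-\Pi_\Delta z\|_\Delta\le\|z-z^\sharp\|_\Delta$. Since $\|z-z^\sharp\|\le2\varepsilon$, there are at most $Ls(1+4/\vartheta^2)$ bisections.

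Replace $z$ by $\Pi_\Delta z$ on each final cell. On cells that have length $2^{-L}$ or contain no breakpoint, write
$$\Pi_\Delta z-z^\mu=\Pi_\Delta(z-z^\mu)+(\Pi_\Delta z^\mu-z^\mu).$$
The last terms have total norm at most $2\vartheta\varepsilon$. On the remaining cells, of which there are at most $s$, the terms $\Pi_\Delta z-z$ have total norm at most $\vartheta\varepsilon$. The error is now at most $(1+3\vartheta)\varepsilon$. Round the coefficients, with an additional error $\vartheta\varepsilon$.

It remains to enforce (14). Let $\bar u$ be the cellwise average of the current control on a uniform dyadic grid of step $l$. By Lemma 2.1,
$$\|\bar u-u^\mu\|_\infty\le Cl+2\varepsilon_0l^{-1/2}\le\rho/(2M),$$
if first $l$ and then $\varepsilon_0\le\rho/2$ are chosen of order $1/C$. Truncate each component of the control to within $\rho/(2M)$ of $\bar u$, and each $\lambda_i$ with $q_i=0$ to $[0,M]$. These ranges contain the values of $z^\mu$, so the error does not increase.

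The new breakpoints are roots of rational polynomials. Enclose them in small cells, on which we use the midpoint of the range. Depth $c\log(M/\varepsilon)$ suffices to make the additional error at most $\vartheta\varepsilon$. ∎

### 6.2 Description of the algorithm

Let $\mathrm{Step}(\mu,\varepsilon,z)$ be the result of computing $\tilde z$ by Lemma 6.3, and then $T_\mu\tilde z$ to accuracy $\vartheta\varepsilon$ by Lemma 6.2. By Corollary 5.2, there is an integer $k_0=M^c$ such that $\|z^\mu-z^{\mu'}\|\le\gamma\varepsilon_0/2$ whenever $|\mu-\mu'|\le1/k_0$.

**Algorithm 6.4.**

*Initialization.* Set $z:=z_0$ and $\varepsilon:=\varepsilon_0$.

*Continuation.* For $k=0,\dots,k_0-1$, set $z:=\mathrm{Step}(k/k_0,\varepsilon_0,z)$.

*Final correction.* While $\varepsilon>2^{-N}$, set $z:=\mathrm{Step}(1,\varepsilon,z)$ and then $\varepsilon:=(1-\gamma/2)\varepsilon$.

*Output.* Return $z$.

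### 6.3 Proof of convergence

*Proof of Theorem 6.1.* If $\|z-z^\mu\|\le\varepsilon\le\varepsilon_0$, Lemma 6.3 and Theorem 5.1 give
$$\|\mathrm{Step}(\mu,\varepsilon,z)-z^\mu\|\le\big((1-\gamma)(1+5\vartheta)+\vartheta\big)\varepsilon\le(1-\gamma/2)\varepsilon.\tag{18}$$
Take $c$ so large that $\|z_0-z^0\|\le\varepsilon_0$. By (18) and the choice of $k_0$, we have $\|z-z^{k/k_0}\|\le\varepsilon_0$ after $k$ continuation steps. By (18) again, the inequality $\|z-z^1\|\le\varepsilon$ is preserved during the final correction. The output therefore has the required accuracy.

There are at most $CN$ calls to Step, and the numbers $\mu$ and $\varepsilon$ have size at most $CN$. In each call, $\tilde z$ has size at most $(MN)^c$, whatever the size of the input. The same then holds for the output of the call. Each call after the first thus costs at most $(MN)^c$, and the first is also polynomial in the size of $z_0$. ∎

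## 7 Remarks

**Remark 7.1.** A finite $M$ exists for every path of an analytic family that satisfies the classical conditions at each $\mu$:

- no state constraint is active at $t=0$;
- the gradients $(g_i^{(q_i)})_u$ of the active constraints are independent at each time;
- $H_{uu}$ is positive definite, uniformly in time;
- $Q(v)>0$ for all $v\ne0$ with $|DG(u^\mu)v|_\nu=0$.

Here $r$ is the largest number of simultaneously active constraints. Indeed, (A1) and (A2) follow by compactness. Under the first two conditions, $DG(u^\mu)$ followed by restriction to small neighborhoods of the contact sets is onto [5]. Surjectivity is an open property, which gives (A4) and the continuity of $\mu\mapsto\lambda^\mu$ in $X$. The masses are then bounded, and the argument preceding (2) shows that $\eta$ is continuous in $(\mu,t)$. This yields (A0) and (A3).

If (A5) failed for every $M$, there would be $\mu_k\to\mu$ and unit vectors $v_k\rightharpoonup v$ with $\limsup Q(v_k)\le0$ and $|DG(u^\mu)v|_\nu=0$. By (A3), $Q$ is the sum of a coercive form and a compact one. Hence $Q(v)\le0$, so $v=0$. But then $\liminf Q(v_k)>0$, a contradiction.

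In particular, for analytic data, Theorem 6.1 covers the setting of [13] without the hypotheses (A4)-(A6) and (H5)-(H6) of that paper.

**Example 7.2.** A path with finite $M$ may change its structure infinitely often. Consider
$$\min\int_0^T\big(y+\tfrac12u^2\big)\,dt,\qquad y^{(3)}=u,\qquad y\ge0.$$
For a suitable initial state with $y(0)>0$, Robbins' solution $y^*$ [18] comes to rest at a time $T^*$ after infinitely many touch points with positive mass. It is optimal for $T=T^*$. Take $T\in[T^*/2,T^*]$ as homotopy parameter and rescale time. The problems are strongly convex and satisfy Slater's condition. So the controls depend continuously on $T$ in $L^2$, and the multipliers have bounded mass. The controls are then uniformly Lipschitz in time, and Remark 7.1 applies.

For $T<T^*$, the contact set is finite. Otherwise the state would vanish at an accumulation point, and continuing by zero from there would give a trajectory on $[0,T^*]$ cheaper than $y^*$. As $T\uparrow T^*$, the multipliers $\nu=1-y^{(6)}$ converge in the sense of distributions. The number of contact points therefore tends to infinity.

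**Remark 7.3.** The error in Theorem 6.1 is measured in $L^2$ for the control, which implies uniform accuracy for the state. By Lemma 2.1, averaging the computed control over an interval of length $2^{-2N/3}$ containing $t$ gives $u^1(t)$ to within $C2^{-2N/3}$.

**Remark 7.4.** The algorithm computes the end of the given path, which need not be a global minimum. It requires a valid bound $M$, and for unstable dynamics $M$ may grow exponentially with the horizon. The exponent $c$ produced by the proof is large, and we make no claim about practical efficiency. Analyticity is unlikely to be replaceable by finite smoothness, since solving a single differential equation of class $C^k$ to $N$ digits can be hard for the counting hierarchy [16].
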